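\documentclass[10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\softmax}{\operatorname{softmax}}

\title{On the Symmetry Behind Positional Separation in Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Transformer learns where a word stands from a vector attached to its
position. If two positions carry the same vector, the words standing there
can trade places without the network noticing. The \emph{Positional
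Separation Theorem} of \citet{cirrincione2026} asserts that, under three
conditions, no global minimiser of a differentiable and coercive loss
contains such a pair of positions. The original argument perturbs the
minimiser and analyses gradients through the attention scores.

This paper replaces that argument with one identity: exchanging two tokens
has the same effect on the loss as exchanging their positional vectors. The
theorem follows in a few lines, for any number of layers and heads and any
loss (Theorem~\ref{thm:separation}). Of its five hypotheses, only order
sensitivity is used. Since that hypothesis was originally stated in words,
its scope is also examined. Examples with two tokens show that the form
used here can be satisfied, and that looser readings make the theorem false
(Propositions~\ref{prop:where} and~\ref{prop:labels}).
\end{abstract}

\section{Introduction}
\label{sec:intro}

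In a Transformer with a learned positional encoding~\citep{vaswani2017},
each position receives a vector that is trained like any other weight.
Nothing in the architecture keeps these vectors apart.
\citet[Theorem~4]{cirrincione2026} states that they are nevertheless
distinct at every global minimiser of the loss. Five hypotheses are made:
the loss is differentiable and coercive, the corpus is non-stationary, the
attention matrix is non-degenerate, and the loss is sensitive to order.
The present paper revisits this theorem through two questions.

\paragraph{Why are the positions separated?}
Because of a symmetry of the network. If two positional vectors coincide,
then swapping the two positions merely reorders the rows that the network
receives. Each token gets the same output as before, so the loss does not
move. Order sensitivity says that it does. This is the entire proof
(Theorem~\ref{thm:separation}), and no derivative appears in it.

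\paragraph{What must order sensitivity mean?}
The hypothesis says that a swap of two positions raises the expected loss
while the encoding is held fixed. Here the encoding held fixed is the
minimiser under discussion, and a swapped token keeps its own label if it
has one. If the hypothesis is imposed at some other encoding instead, or if
the labels are left behind, the theorem has counterexamples
(Section~\ref{sec:scope}).

\paragraph{Relationship to earlier work.}
The symmetry itself is known. Permutation equivariance of Transformer
blocks is Claim~1 of \citet{yun2020}, and their short computation is
repeated below. It also underlies Theorem~1 of \citet{cirrincione2026},
which concerns networks with no positional signal.
\citet[Section~4.3]{romero2021} observe that self-attention retains every
symmetry that leaves its positional encoding unchanged. Closest to this
paper, \citet[Section~3.2]{li2026} record that, for a permutation-invariant
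aggregator, permuting the features amounts to permuting the encodings
inversely, and note that repeated encoding rows leave some permutations
undetected. What is added here is the observation that this symmetry proves
the separation theorem outright, with four of its hypotheses removed,
together with the examples that delimit the remaining one. The only earlier
argument for the theorem known to the present author is the original one;
the two are compared in Remark~\ref{rem:comparison}.

\paragraph{Hierarchy of contributions.}
Theorem~\ref{thm:separation} is the main result, and its proof depends only
on the definitions. Corollary~\ref{cor:quantitative} is a byproduct.
Section~\ref{sec:scope} concerns the meaning of the statement and plays no
part in the proof. Appendix~\ref{app:others} comments on the other formal
results of \citet{cirrincione2026}.

\section{Background and Notation}
\label{sec:background}

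\paragraph{Sequences and embeddings.}
An example $(t,y)$, drawn from a distribution $\mathcal{D}$, consists of a
token sequence $t=(t_1,\ldots,t_n)$ and a target $y$. Token $v$ has the
embedding $E(v)\in\R^d$, and $X\in\R^{n\times d}$ is the matrix with rows
$E(t_1),\ldots,E(t_n)$. Write $\bar e_i=\E[E(t_i)]$. A \emph{positional
encoding} is a matrix $P\in\R^{n\times d}$ with rows $p_1,\ldots,p_n$, and
the network receives $X+P$.

\paragraph{Self-attention and Transformers.}
An \emph{attention head} with weights $M=W_QW_K^\top$ and $W_V$ and key
dimension $d_k$ maps a matrix $Z$ with $n$ rows to
\[
    AZW_V,\qquad\text{where}\quad A=\softmax(L),\quad
    L=ZMZ^\top/\sqrt{d_k},
\]
the softmax being taken along each row. A \emph{row-wise map} computes row
$k$ of its output from row $k$ of one or more input matrices, by a function
that does not depend on $k$. Feed-forward layers, layer normalisation,
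residual sums and concatenation of heads are all row-wise. A
\emph{Transformer} $F$ is any map assembled from finitely many heads and
row-wise maps. As in \citet{cirrincione2026}, attention is unmasked and all
parameters other than $P$ are fixed.

\paragraph{Loss.}
For an arbitrary loss function $\ell$, which includes any pooling or
readout, put
\[
    \Loss(P)=\E\,\ell\bigl(F(X+P),\,y\bigr).
\]
Expectations are assumed finite. The function $\Loss$ is \emph{coercive} if
it tends to $+\infty$ with $\|P\|_F$.

\paragraph{Swapping two positions.}
For $i\neq j$, let $S=S_{ij}$ be the permutation matrix that exchanges rows
$i$ and $j$, so that $S=S^\top=S^{-1}$. After a swap of positions $i$ and
$j$ with $P$ fixed, the network receives $SX+P$, and the expected loss is
\begin{equation}
\label{eq:swapped}
    \Loss^{ij}(P)=\E\,\ell\bigl(S\,F(SX+P),\,y\bigr).
\end{equation}
The outer $S$ ensures that each token is still scored against its own
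label, and that a prediction read from a \texttt{[CLS]} token is still read
from that token. If a sequence-level prediction is obtained by symmetric
pooling, or from a row other than $i$ and $j$, the outer $S$ has no effect.
Then \eqref{eq:swapped} is just the loss of the swapped sentence against
the original label.

\section{The Positional Separation Theorem}
\label{sec:separation}

\paragraph{Setup.}
In this notation, the three conditions of \citet{cirrincione2026} require
the following of each pair $i\neq j$.
\begin{enumerate}[label=\textup{(H\arabic*)}]
  \item\label{H1} \textit{Non-stationarity:} $\bar e_i\neq\bar e_j$.
  \item\label{H2} \textit{Order sensitivity} at the encoding $P$ under
        discussion: $\Loss^{ij}(P)>\Loss(P)$.
  \item\label{H3} \textit{Non-degeneracy:}
        $M(\bar e_i-\bar e_j)^\top\neq0$.
\end{enumerate}

\begin{theorem}[Positional Separation Theorem]
\label{thm:separation}
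For every Transformer, every loss and every $P\in\R^{n\times d}$,
\begin{equation}
\label{eq:identity}
    \Loss^{ij}(P)=\Loss(S_{ij}P).
\end{equation}
Hence $p_i\neq p_j$ whenever $\Loss^{ij}(P)\neq\Loss(P)$. In particular, if
$\Loss$ is differentiable and coercive and \ref{H1}--\ref{H3} hold, the
rows of every global minimiser $P^*$ are pairwise distinct.
\end{theorem}

\begin{proof}
Let $S=S_{ij}$. Replacing the input $Z$ of a head by $SZ$ turns $L$ into
$SLS$. The normalising sums of the softmax do not depend on the order of
their terms, so $A$ turns into $SAS$, and the output into
$(SAS)(SZ)W_V=S(AZW_V)$. Row-wise maps also commute with $S$, and therefore
so does $F$. Thus
\[
    S\,F(SX+P)=F\bigl(S(SX+P)\bigr)=F(X+SP),
\]
which gives \eqref{eq:identity}. If $p_i=p_j$, then $SP=P$, so
$\Loss^{ij}(P)=\Loss(P)$. At $P=P^*$ this is excluded by \ref{H2}.
\end{proof}

\begin{remark}[Comparison with the original argument]
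\label{rem:comparison}
The proof uses neither \ref{H1} nor \ref{H3}. Differentiability and
coercivity guarantee that a minimiser exists, but have no role in
separating its rows.

The original argument uses all five hypotheses. It moves two equal rows in
opposite directions, expands the loss, expresses
$\nabla_{p_i}\Loss-\nabla_{p_j}\Loss$ through combinations $c_k$ of
derivatives with respect to the scores, and argues that this vector is
non-zero. Three steps there are left without justification.
The expectation $\E[c_kE(t_k)]$ is replaced by $\E[c_k]\,\bar e_k$,
although $c_k$ depends on the tokens. The inequality $\E[c_i]\neq\E[c_j]$
between derivatives is drawn from \ref{H2}, which compares values of the
loss. Finally, a sum of $n$ vectors is declared non-zero from information
about two of them. None of these steps has a counterpart above.
\end{remark}

The same symmetry gives a lower bound on the separation, and a criterion
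that can be checked without knowing any minimiser.

\begin{corollary}[Size and certification of the separation]
\label{cor:quantitative}
Fix $i\neq j$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $\Loss$ be differentiable and let $P^*$ be a stationary point.
If $\nabla\Loss$ is $\beta$-Lipschitz in the Frobenius norm on the segment
from $P^*$ to $S_{ij}P^*$, then
\[
    \beta\,\|p_i^*-p_j^*\|^2\;\geq\;\Loss^{ij}(P^*)-\Loss(P^*).
\]
\item Consider sequence classification with symmetric pooling and
cross-entropy loss. Let $t'$ be $t$ with entries $i$ and $j$ exchanged, and
let $h_{ij}$ be the conditional entropy of $y$ given the set $\{t,t'\}$. If
some encoding has loss below $h_{ij}$, then $p_i^*\neq p_j^*$ at every
global minimiser.
\end{enumerate}
\end{corollary}

\begin{proof}
\textit{Part (i).} By \eqref{eq:identity}, the right-hand side is the
change of $\Loss$ along the segment. The gradient vanishes at $P^*$, so
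this change is at most
$\frac{\beta}{2}\|S_{ij}P^*-P^*\|_F^2=\beta\|p_i^*-p_j^*\|^2$.

\textit{Part (ii).} If $p_i=p_j$, then $F(S_{ij}X+P)=S_{ij}F(X+P)$, so the
pooled prediction depends on $t$ only through $\{t,t'\}$. Cross-entropy is
never smaller than entropy, so conditioning on $\{t,t'\}$ gives
$\Loss(P)\geq h_{ij}$. Such a $P$ is therefore not a global minimiser.
\end{proof}

\section{The Scope of Order Sensitivity}
\label{sec:scope}

\citet{cirrincione2026} gives no formula for \ref{H2}, and glosses it
informally as saying that the correct answer depends on word order.
Table~\ref{tab:readings} lists the resulting readings. Each is either
covered by Theorem~\ref{thm:separation} or refuted below.

\begin{table}[ht]
\centering
\caption{Readings of order sensitivity and the status of the theorem under
each.}
\label{tab:readings}
\small
\begin{tabular}{p{7.6cm}p{7cm}}
\toprule
Reading & Status \\
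\midrule
Swapping tokens as in \eqref{eq:swapped} raises the loss at $P^*$ &
  True, and satisfiable (Proposition~\ref{prop:where}(i)) \\[3pt]
Swapping two rows of $P^*$ raises the loss &
  The same condition, by \eqref{eq:identity} \\[3pt]
Either of these, required at every $P$ &
  True a fortiori, but vacuous \\[3pt]
Either of these, required only at some $P$ &
  False (Proposition~\ref{prop:where}(ii)) \\[3pt]
Swapping tokens changes the correct answer &
  False (Proposition~\ref{prop:where}(ii)) \\[3pt]
Swapping tokens without their labels raises the loss &
  False, even if required at every $P$
  (Proposition~\ref{prop:labels}) \\
\bottomrule
\end{tabular}
\end{table}

All examples have $n=2$, $d=d_k=1$, $W_Q=W_K=1$, and two tokens with
$E(a)=1$ and $E(b)=-1$. With $u=(1,-1)^\top$, the sentences $ab$ and $ba$
have $X=u$ and $X=-u$. Since $M=1$, conditions \ref{H1} and \ref{H3}
coincide.

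\subsection{Where the condition is imposed}

For $n\geq2$, condition \ref{H2} cannot hold at every $P$. By
\eqref{eq:identity}, its validity at both $P$ and $SP$ would give
$\Loss(P)<\Loss(SP)<\Loss(P)$. It is therefore a property of particular
encodings, and the choice of encoding matters.

\begin{proposition}[Order sensitivity at the minimiser]
\label{prop:where}
Let $F(x)=\softmax(xx^\top)\,x$ be a single head, let the corpus consist of
the sentence $ab$ with label $y\in\R$, and let $\ell(z,y)=(\|z\|^2-y)^2$.
Then $\Loss$ is smooth and coercive, and \ref{H1} and \ref{H3} hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $y=0$, the only global minimiser is $-u$, and \ref{H2} holds
there.
\item If $y=2\tanh^2 1$, then \ref{H2} holds at the global minimiser $-2u$,
yet $P=0$ is also a global minimiser. This is so whatever answer the task
assigns to the swapped sentence $ba$.
\end{enumerate}
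\end{proposition}

\begin{proof}
Smoothness is clear, and $\bar e_1=1\neq-1=\bar e_2$. For $x\neq0$, write
$\{i,j\}=\{1,2\}$ with $|x_i|\geq|x_j|$, and put
$s=x_i(x_i-x_j)\in[0,2x_i^2]$. The attention weight from $i$ to $j$ is
$1/(1+e^s)$, so
\[
    x_i\,F(x)_i=x_i^2-\frac{s}{1+e^s}.
\]
The fraction is at most $1$, whence $\|F(x)\|\geq|x_i|-1/|x_i|$ and $\Loss$
is coercive. The fraction is also strictly less than $x_i^2$, since it is
zero for $s=0$ and below $s/2$ otherwise. Hence $F$ vanishes only at $0$.

\textit{Part (i).} The loss $\Loss(P)=\|F(u+P)\|^4$ vanishes exactly at
$P=-u$, and $\Loss^{12}(-u)=\|F(-2u)\|^4>0$.

\textit{Part (ii).} Direct evaluation gives $F(cu)=c\tanh(c^2)\,u$ for
$c\in\R$. The encodings $0$ and $-2u$ produce the inputs $u$ and $-u$, so
both have zero loss. At $P=-2u$ the swapped input is $-3u$, and
$\Loss^{12}(-2u)=(18\tanh^2 9-2\tanh^2 1)^2>0$. The answer assigned to $ba$
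does not enter these quantities.
\end{proof}

\subsection{Why labels must move with their tokens}

If the outer $S$ in \eqref{eq:swapped} is dropped in a task with one label
per token, a swap can raise the loss merely because each token is compared
with the label of the other. This can happen in a task that needs no
positional information at all, such as copying the input.

\begin{proposition}[Labels left behind]
\label{prop:labels}
There is a Transformer and a task such that $\Loss$ is smooth and coercive,
\ref{H1} and \ref{H3} hold, and
\[
    \E\,\ell\bigl(F(S_{12}X+P),y\bigr)>\Loss(P)\qquad\text{for every }P,
\]
while the only global minimiser is $P=0$.
\end{proposition}

\begin{proof}
Take one head with $W_V=0$ and a residual connection, so that $F(x)=x$. Let
$ab$ and $ba$ have probabilities $2/3$ and $1/3$, so that
$\bar e_1=1/3=-\bar e_2$. Put $y=X$ and $\ell(z,y)=\sum_k\cosh(z_k-y_k)$.
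Then $\Loss(P)=\cosh p_1+\cosh p_2$, which is smooth, coercive and
minimised only at $0$. After the swap, the error in coordinate $k$ takes
each of the values $p_k\pm2$ with probability at least $1/3$. The expected
loss is thus at least
\[
    \tfrac13\sum_{k=1}^2\bigl(\cosh(p_k+2)+\cosh(p_k-2)\bigr)
    =\tfrac23\cosh(2)\,\Loss(P)>\Loss(P).\qedhere
\]
\end{proof}

\section{Discussion and Conclusion}
\label{sec:conclusion}

\paragraph{What has been established.}
The Positional Separation Theorem follows from the identity
$\Loss^{ij}(P)=\Loss(S_{ij}P)$. Its conclusion holds at any encoding where
every swap changes the loss, be it a global minimiser, a local minimiser or
a checkpoint of an unfinished training run.

\paragraph{Open problems.}
The brevity of the proof shows how much \ref{H2} assumes: it describes the
model with its encoding, and does not follow from order sensitivity of the
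task alone. Corollary~\ref{cor:quantitative}(ii) offers a substitute, but
requires an encoding of small loss. It would be useful to have conditions
on the corpus and the fixed weights under which such an encoding exists.

\paragraph{Limitations.}
The argument, like the original setting, requires $P$ to be the only source
of positional information. Causal masks and relative position biases break
the symmetry, and multi-layer causal Transformers can detect order with no
positional encoding at all~\citep{irie2025}.

\appendix
\section{The Other Results of the Original Paper}
\label{app:others}

Besides the separation theorem, \citet{cirrincione2026} states three
principal formal results. They are not the subject of this paper, for the
following reasons.

\paragraph{Necessity of positional information.}
This result expresses the permutation equivariance of $F$. Since
transpositions generate all permutations, that property is contained in the
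proof of Theorem~\ref{thm:separation}.

\paragraph{Optimality of multidimensional scaling.}
Proposition~6 there asserts that classical scaling of the Hellinger
distances $d_H(\mu_i,\mu_j)$ between the positional token distributions
minimises the stress, a positive multiple of
$\sum_{i<j}(\|p_i-p_j\|-d_H(\mu_i,\mu_j))^2$. Classical scaling is known to
optimise a different objective, the strain~\citep{sonthalia2021}, and the
assertion fails as stated. Take $d=1$ and a corpus consisting of one
sentence of three distinct tokens. All three Hellinger distances are
$\sqrt2$, and the centred Gram matrix is
$I-\frac13\mathbf{1}\mathbf{1}^\top$. Classical scaling thus returns a unit
vector $P\in\R^3$ with zero sum. Its three pairwise distances satisfy
$r_k\leq\sqrt2$ and $\sum_kr_k^2=3$, so at least one lies strictly between
$0$ and $\sqrt2$. The derivative of $\sum_k(cr_k-\sqrt2)^2$ at $c=1$ is
then $2\sum_kr_k(r_k-\sqrt2)<0$, and a slight dilation of $P$ has smaller
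stress.

\paragraph{Monotonicity in the kernel regime.}
Hypothesis (A1) of the monotonicity lemma asks for a positive definite
matrix with entries $\alpha_{ij}=f(d_H(\mu_i,\mu_j))$, where $f$ is
increasing. For $n\geq2$ there is no such matrix, because its quadratic
form at $(1,-1,0,\ldots,0)$ equals $2f(0)-2f(d_H(\mu_1,\mu_2))\leq0$. The
lemma therefore holds vacuously.

\end{document}
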